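# Square-Root Acceleration for Corrupted Linear Systems: Fixed versus Time-Varying Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-based Kaczmarz methods solve linear systems in which a fraction $\beta$ of the equations is arbitrarily wrong. Their known iteration bounds grow at least linearly in the condition number $\kappa$ of $A^TA$. We ask whether the rate $\sqrt\kappa$ can be reached, and show that the answer depends on whether the corruptions change over time. For fixed adversarial corruptions, we give a quantile-based sparse Kaczmarz method with momentum that needs $\sqrt\kappa$ iterations, up to logarithms. It handles underdetermined systems and general convex regularizers. For Gaussian rows with any covariance, it tolerates every $\beta<0.239$ with a constant multiple of the number of equations that regularized recovery needs without corruptions. For corruptions that may change between residual evaluations, we prove that every deterministic method needs $\kappa^{1-\varepsilon}$ queries on a class of systems where $\sqrt\kappa\log\kappa$ suffice for fixed corruptions. This holds for arbitrarily small $\beta$, even when products with $A^T$ are exact.

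## 1 Introduction

Kaczmarz-type solvers are used in imaging and compressed sensing, where some measurements may be destroyed during acquisition, storage or transmission. The standard model is
$$b=A\hat x+b^c+e,\qquad \|b^c\|_0\le\beta m. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$, the nonzero entries of $b^c$ are arbitrary, and $e$ is small noise. Structure in $\hat x$ is encoded by a convex function, such as $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$ for sparsity.

Zhang, Wang and Zhang [1] combined the sparse Kaczmarz method [2] with the quantile rule of [3], which discards the equations with the largest residuals. They proved linear convergence, and ended by proposing momentum or adaptive steps as a route to a faster method. Their theory does not reach the systems where sparsity and speed matter most. It needs full column rank, so sparsity saves no equations. With $\kappa=\sigma_{\max}^2(A)/\sigma_{\min}^2(A)$, the hypothesis of [1, Theorem 4] also forces $\beta<\kappa^{-2}$, and the iteration bound is at least of order $\kappa$. Without corruptions, conjugate gradients need order $\sqrt\kappa$ iterations. Can this rate survive a constant fraction of corruptions?

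We show that it can when $b^c$ is fixed, even for underdetermined systems. We then show that it cannot when $b^c$ may change each time a residual is evaluated. The second result applies to every deterministic algorithm built from residuals and products with $A^T$, and the loss can be almost the entire benefit of acceleration. Unaccelerated quantile methods converge in both models [4], so the difference appears only when one asks for the optimal rate.

### 1.1 Notations

We assume that $\beta m$ and $qm$ are integers, where $q$ is the fraction of accepted equations. The norm $\|\cdot\|$ is the Euclidean or operator norm. The vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere. We call $r$ a *reading* of $u\in\mathbb R^m$ if $\|r-u\|_0\le\beta m$.

For $a\in[0,1)$, let $F_u(a)$ be the $(\lfloor am\rfloor+1)$-th smallest of the numbers $|u_i|$. Then $\|F_u-F_{u'}\|_{L^2}\le\|u-u'\|/\sqrt m$. For a standard normal variable $G$, define $t_a$ and $c_a$ by
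$$\mathbb P(|G|\le t_a)=a,\qquad c_a=\mathbb E[G^2;|G|\le t_a],$$
and put $F_*(a)=t_a$.

### 1.2 Related work

#### 1.2.1 Quantile-based Kaczmarz methods

The quantile rule was introduced in [3], analyzed for deterministic matrices in [5], and combined with averaged blocks in [6]. Time-varying corruptions, streaming data and repeated residual queries are studied in [4,7,8]. Accelerated Kaczmarz methods for uncorrupted systems appear in [9,10]. The closest work on momentum is [11], which adds an adaptive heavy ball term to the method of [1]. Its guarantee is convergence to a horizon that depends on the size of the contamination.

#### 1.2.2 Convex decoding and acceleration

For Gaussian matrices, $\ell_1$ regression corrects a fraction $0.239$ of adversarial errors [12], also for sparse signals when $\|\hat x\|_1$ is known [13]. General regularizers are treated in [14]. Once such a convex program has been tuned, smoothing and restarts give square-root rates [15,16]. Our upper bound adds two things: it covers the discontinuous quantile rule of [1], and it needs neither $f(\hat x)$ nor a tuned penalty weight.

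The quantile direction is a generalized gradient of the least trimmed squares loss [17]. Our momentum search adapts the line searches for quasar-convex functions in [18,19]. Our update of the constraint level is a secant variant of the level-set method [20].

#### 1.2.3 Lower bounds

The $\sqrt\kappa$ lower bound for exact products, and the technique of choosing rotations as the queries arrive, are due to Nemirovsky [21]. That complex spectra slow down polynomial iterations is classical potential theory [22]. It was recently applied to gradients with relative error in [23]. Lemma 5 below is an estimate of this known type. The new step is to realize such a spectrum by corrupting a few rows, against a solver that may process the residuals arbitrarily and apply the true $A^T$ to any vector.

### 1.3 Contribution and organization

- For fixed corruptions, we give a deterministic method with rate $\sqrt\kappa$, where $\kappa$ is restricted to the descent directions of $f$ (Theorem 1).
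- For Gaussian rows, we give an explicit sufficient number of equations. The admissible $\beta$ depends on neither the covariance nor the regularizer (Theorem 2).
- For time-varying corruptions, we prove a lower bound for all deterministic solvers, with exponent arbitrarily close to $1$ (Theorem 3 and Corollary 1).

Section 2 collects the tools. Sections 3 and 4 treat fixed and time-varying corruptions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Trimmed and clipped residuals

We use two rules for filtering a residual. Each has a loss $\ell$, a filtered residual $\psi$ and a margin function $d$. Fix $0<\eta\le1/4$ and a scale $\delta>0$.

**Trimmed case.** Let $\beta<q<1-\beta$. An *accepted set* for $r$ is a set $T$ of $qm$ indices with the smallest $|r_i|$, with ties broken arbitrarily. Put
$$\psi(r)=r_T,\qquad \ell(r)=\tfrac12\|r_T\|^2.$$
This is the rule of [1]. Let $\mathcal D$ be the cone of all $u$ that have a reading $r$ and an accepted set $T$ with $\langle r_T,u\rangle\le0$. These are the true residuals at which an adversary can mislead the rule. Put $d(u)=\operatorname{dist}(u,\mathcal D)$.

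**Clipped case.** Let $q=1-\beta$. Let $\psi(r)_i$ be $8r_i/\eta$ clipped to $[-\delta/\sqrt m,\delta/\sqrt m]$. Let $\ell$ be the Huber loss with $\nabla\ell=\psi$ and $\ell(0)=0$. Put
$$d(u)=\frac1{\sqrt m}\min_{|I|=\beta m}\big(\|u_{I^c}\|_1-\|u_I\|_1\big).$$

In both cases $d$ is $1$-Lipschitz and positively homogeneous.

**Lemma 1.** *Let $r$ be a reading of $u$. In both cases,*
$$d(u)\le\min_{|T|=qm}\|r_T\|\le\|u\|, \tag{2}$$
$$\ell(r')\le\ell(r)+\langle\psi(r),r'-r\rangle+\tfrac4\eta\|r'-r\|^2\quad\text{for all }r'. \tag{3}$$

*(a) In the trimmed case, if $d(u)>0$, then $\langle\psi(r),u\rangle\ge\|\psi(r)\|\,d(u)$.*

*(b) In the clipped case, $\|\psi(r)\|\le\delta$ and*
$$\langle\psi(r),u\rangle\ge\ell(r)-\ell(r-u)\ge\delta\, d(u)-\eta\delta^2/16.$$

### 2.2 Margin and condition number

Let $f:\mathbb R^n\to\mathbb R$ be convex, with $f(0)=0$ and $f(x)>0$ for $x\ne0$. Let $\hat x\neq0$, and put $\mathcal C=\{x-\hat x:f(x)\le f(\hat x)\}$. We scale the system so that $\|A\|\le1$.

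**Assumption 1.** There is $\sigma\in(0,1]$ such that, for every $v\in\mathcal C$,
$$d(Av)\ge\eta\|Av\|,\qquad \|Av\|\ge\sigma\|v\|.$$

We call $\eta$ the *margin* and $\kappa=\sigma^{-2}$ the *condition number*. They measure different things: a margin that holds on all of $\mathbb R^n$ depends only on the range of $A$.

In the clipped case, Assumption 1 is the quantitative form of the requirement that $d(Av)>0$ on $\mathcal C\setminus\{0\}$. This null space property is necessary and sufficient for the program $\min\{\|Ax-b\|_1:f(x)\le f(\hat x)\}$ to recover $\hat x$ for every $b^c$ when $e=0$.

### 2.3 Gaussian comparison

**Lemma 2 (Gordon [24]).** *Let $\Gamma\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$, $g'\in\mathbb R^n$ and $g_0\in\mathbb R$ have independent standard normal entries. For finite families of unit vectors $v_i\in\mathbb R^n$, $y_j\in\mathbb R^m$ and real numbers $\lambda_{ij}$,*
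$$\mathbb P\Big(\min_i\max_j\big[\langle y_j,\Gamma v_i\rangle+g_0-\lambda_{ij}\big]\ge0\Big)\ge\mathbb P\Big(\min_i\max_j\big[\langle g,y_j\rangle+\langle g',v_i\rangle-\lambda_{ij}\big]\ge0\Big).$$

## 3 The Quantile-AcSK method

### 3.1 The proposed Quantile-AcSK method

When $m<n$, even the corrupted system can be fitted exactly. The filtered residual can therefore be trusted only near $\{f\le f(\hat x)\}$, which is an unknown set. Our quantile-based accelerated sparse Kaczmarz method, Quantile-AcSK, approaches this set from the inside.

Let $X_\tau=\{f\le\tau\}$, and let $P_\tau$ be the Euclidean projection onto it. For $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ and $\tau>0$, we have $P_\tau y=\mathcal S_{t\lambda}(y)/(1+t)$. Here $\mathcal S$ is soft shrinkage and $t\ge0$ is the smallest value giving feasibility.

With $\Lambda=16/\eta^3$, define
$$\rho(y)=\min_{|T|=qm}\|(Ay-b)_T\|,\qquad \mathcal E(y)^2=\rho(y)^2+\Lambda\|y-P_\tau y\|^2,$$
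$$\Phi(y)=\ell(Ay-b)+\tfrac\Lambda2\|y-P_\tau y\|^2,\qquad g(y)=A^T\psi(Ay-b)+\Lambda(y-P_\tau y).$$
In the trimmed case, the first term of $g$ is the averaged block direction of [1], up to scaling.

> **Algorithm 1: Sweep$(x,\tau,\delta)$**
>
> Set $x_0=z_0=x$, $L=17/\eta^3$, $\gamma=\eta/(4\sigma)$ and $N=\lceil1200/(\eta^4\sigma)\rceil$.
>
> For $k=0,\dots,N-1$:
>
> 1. Write $h(a)=\Phi(x_k+a(z_k-x_k))$. If $h(1)\le h(0)$, set $y_k=z_k$. Otherwise bisect $[0,1]$, keeping an interval $[a_-,a_+]$ with $h(a_-)\le h(0)<h(a_+)$, until $(a_+-a_-)L\|z_k-x_k\|^2\le\eta\delta^2/16$. Then set $y_k=x_k+a_-(z_k-x_k)$.
> 2. If $\mathcal E(y_k)\le\delta/2$, return $P_\tau y_k$.
> 3. Set $x_{k+1}=y_k-g(y_k)/L$ and $z_{k+1}=z_k-\gamma g(y_k)$.
>
> Return "fail".

> **Algorithm 2: Quantile-AcSK**
>
> Input: $\eta$, $\sigma$, the number of stages $J$, and any $M_0$ with $0<M_0\le f(\hat x)$.
>
> Set $x=0$, $\tau=\tau_0=0$, $M=M_0$ and $\delta_j=2^{-j}\rho(0)$.
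>
> For $j=1,\dots,J$:
>
> 1. While Sweep$(x,\tau,\delta_j)$ fails, set $M\leftarrow\max\{M,2^{j-1}(\tau-\tau_{j-1})\}$ and then $\tau\leftarrow\tau+\eta^22^{-j}M/32$.
> 2. Let $x$ be the point returned by the successful sweep, and set $\tau_j=\tau$.
>
> Output $x$.

An iteration needs one product with $A^T$ and one residual evaluation, at $x_{k+1}$. Since $b$ is fixed, all other residuals, including those in the bisection, are linear combinations of earlier ones.

### 3.2 Quantile-AcSK for corrupted and noisy linear systems

For $0\le\tau\le f(\hat x)$, put
$$\varphi(\tau)=\min_{x\in X_\tau}\|A(x-\hat x)\|.$$
This function is convex and vanishes at $f(\hat x)$. A sweep either halves the bound on $\rho$ or certifies that $\tau$ is too small.

**Lemma 3.** *Let Assumption 1 hold. Suppose that $\tau\le f(\hat x)$, $x\in X_\tau$, $\rho(x)\le2\delta$ and $\|e\|\le\eta^2\delta/80$. If Sweep$(x,\tau,\delta)$ returns a point $x'$, then $x'\in X_\tau$ and $\rho(x')\le\delta$. If it fails, then $\varphi(\tau)>\eta\delta/16$. Each bisection takes $O(\log(\kappa/\eta))$ steps.*

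**Theorem 1 (fixed corruptions).** *Consider (1) under Assumption 1, in either the trimmed or the clipped case. If $\|e\|\le\eta^2\delta_J/80$, then the output of Quantile-AcSK satisfies*
$$\|x-\hat x\|\le\frac{2\delta_J}{\eta\sigma},\qquad\text{where }\ \delta_J\le2^{-J}\big(\|A\hat x\|+\|e\|\big).$$
*The total number of iterations is*
$$O\Big(\eta^{-6}\sqrt\kappa\,\Big(J+\log\frac{f(\hat x)}{M_0}\Big)\Big).$$

**Remark 1.** The method converges linearly to $\hat x$ when $e=0$, and otherwise to a horizon of order $\|e\|/(\eta^3\sigma)$. Neither the rate nor the horizon involves the size of $b^c$ or the smallest nonzero entry of $\hat x$. We have not optimized the powers of $\eta$.

The input $M_0$ requires no prior knowledge for the sparse regularizer. By (2), $\delta_0/2\le\|\hat x\|\le2\delta_0/(\eta\sigma)$. So $M_0=\lambda\delta_0/2+\delta_0^2/8$ is admissible, and $\log(f(\hat x)/M_0)=O(\log(n\kappa/\eta))$.

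### 3.3 Gaussian case

Let $A=\Gamma\Sigma^{1/2}$, where $\Gamma$ is standard Gaussian and $\Sigma$ is positive definite. For standard Gaussian vectors $g'\in\mathbb R^n$ and $g\in\mathbb R^m$, put
$$w=\mathbb E\sup_{v\in\mathcal C\setminus\{0\}}\frac{\langle g',\Sigma^{1/2}v\rangle}{\|\Sigma^{1/2}v\|},\qquad D=\liminf_{m\to\infty}\frac{\mathbb E\,d(g)}{\sqrt m}.$$
The number $D\le1$ depends only on $\beta$, $q$ and the rule. Without corruptions, the program $\min\{f(x):Ax=A\hat x\}$ has its recovery phase transition at $m\approx w^2$ [25].

**Theorem 2.** *Suppose $D>0$, and let $0<\varepsilon<1$. There is $m_0=m_0(\beta,q,\varepsilon)$ such that the following holds whenever*
$$m\ge\max\Big\{m_0,\ \frac{w^2}{(1-\varepsilon)^2D^2}\Big\}.$$
*With probability at least $1-5\exp(-\varepsilon^2D^2m/288)$, the matrix $A/\|A\|$ satisfies Assumption 1 with*
$$\eta=\frac{\varepsilon D}6,\qquad \kappa\le\frac{20}{\varepsilon^2D^2}\Big(1+\frac nm\Big)\operatorname{cond}(\Sigma).$$
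*On this event, Theorem 1 applies to every $b^c$, including corruptions chosen with knowledge of $A$ and $\hat x$.*

**Lemma 4.** *(a) In the trimmed case, $D>0$ whenever $c_{q-\beta}>t_{q+\beta}\,\mathbb E[|G|;|G|>t_{1-\beta}]$. Moreover,*
$$D\ge\sqrt{c_{q-\beta}}-\Big(\frac\beta{1-q-\beta}\Big)^{1/4}.$$

*(b) In the clipped case, $D=\sqrt{2/\pi}\,\big(1-2\exp(-t_{1-\beta}^2/2)\big)$. This is positive exactly when $\beta<\mathbb P(|G|>\sqrt{2\ln2})=0.239\ldots$*

**Remark 2.** The condition in (a) holds for $q=0.8$ and $\beta=0.07$, where its two sides are about $0.251$ and $0.234$. If $\beta\to0$ and then $q\to1$, the trimmed rule has $D\to1$. Theorem 2 then reaches the uncorrupted threshold $w^2$, including its constant.

For the sparse regularizer, suppose that $\hat x$ is $s$-sparse and $\lambda\ge\|\hat x\|_\infty$. Then $\|v\|_1\le3\sqrt s\|v\|$ on $\mathcal C$, and so $w^2=O(\operatorname{cond}(\Sigma)\,s\log(2n/s))$.

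## 4 The limits of acceleration under time-varying corruptions

### 4.1 The query model

Let $e=0$. A solver may make two kinds of query.

- A *residual query* at $x$ returns a reading of $A(x-\hat x)$.
- An *adjoint query* at any $y\in\mathbb R^m$ returns $A^Ty$ exactly.

Computation and memory are unrestricted. With fixed corruptions, every residual answer is $Ax-b$ for one vector $b$. With time-varying corruptions, the adversary chooses each reading separately, as when residuals come from unreliable workers or hardware. The model contains the averaged methods of [1,6], with any deterministic choice of steps and momentum. It also contains Quantile-AcSK, and Krylov or primal–dual methods that obtain their forward products from residual queries.

Let $\mathcal A(\kappa,\eta)$ be the class of matrices whose singular values lie in $[\kappa^{-1/2},1]$ and which satisfy $d(Av)\ge\eta\|Av\|$ for all $v\in\mathbb R^n$. Here $m\ge n$. These matrices satisfy Assumption 1 for every $f$ and $\hat x$.

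### 4.2 The lower bound

The first ingredient is an operator on which polynomial iterations are slow.

**Lemma 5.** *Let $0\le\alpha<1$, $p=2-\frac2\pi\arcsin\alpha$, $0<\mu\le1/4$ and $N\ge1$. In some finite dimension there are a positive definite matrix $H$, a real matrix $E$ commuting with $H$, and a unit vector $x^\circ$ with the following properties. First, $\operatorname{cond}(H)\le5/\mu$ and $\|E\|\le\alpha$. Second, with $B=(I+E)H$,*
$$\operatorname{dist}\big(x^\circ,\operatorname{span}\{Bx^\circ,\dots,B^Nx^\circ\}\big)\ge\tfrac12\exp(-2N\mu^{1/p}).$$

The second ingredient says that a bounded number of adjoint products cannot distinguish a tall matrix from one with few nonzero rows and almost the same $\ell_1$ size.

**Lemma 6.** *Fix $\beta\in(0,1)$, $\zeta>0$ and integers $n,N$. The following holds for all sufficiently large $m$. For every $\Gamma\in\mathbb R^{m\times n}$ with $\|\Gamma\|\le2\sqrt m$ and all $y_1,\dots,y_N\in\mathbb R^m$, there is $Z\in\mathbb R^{m\times n}$ with at most $\beta m$ nonzero rows such that*
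$$Z^Ty_k=\Gamma^Ty_k\ \ (k\le N),\qquad \|Z\|\le\frac{5\sqrt m}\beta,\qquad \|Zv\|_1\le\|\Gamma v\|_1+\zeta m\|v\|\ \ (v\in\mathbb R^n).$$

The adversary answers residual queries with one matrix and adjoint queries with another, so that their composition acts like $B$. After the solver stops, Lemma 6 supplies a single true matrix consistent with all the answers.

**Theorem 3 (time-varying corruptions).** *Let $0\le\alpha<1$. Consider either the clipped case, or the trimmed case with $\alpha<\sqrt{\pi/2}\,c_q/t_q$. There is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, there are constants $\eta,C>0$ with the following property.*

*For all $\kappa\ge C$ and $N\ge1$, there are dimensions $m,n$ such that every deterministic solver making $N$ queries has an instance with $A\in\mathcal A(\kappa,\eta)$ and $\|\hat x\|=1$ on which*
$$\|x_{\rm out}-\hat x\|\ge\frac12\exp\Big(-CN\,\kappa^{-\pi/(2\pi-2\arcsin\alpha)}\Big).$$
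*For $\alpha=0$, the instance uses no corruptions.*

**Corollary 1 (separation).** *Consider the clipped case. For every $\varepsilon>0$ and every sufficiently small $\beta>0$, there is $\eta>0$ with the following property. As $\kappa\to\infty$, the worst-case number of queries that a deterministic solver needs to find a unit vector $\hat x$ within distance $1/4$ on $\mathcal A(\kappa,\eta)$ is*

*(a) $\Omega(\sqrt\kappa)$ and $O(\sqrt\kappa\log\kappa)$ for fixed corruptions;*

*(b) $\Omega(\kappa^{1-\varepsilon})$ and $O(\kappa)$ for time-varying corruptions.*

**Remark 3.** The separation remains polynomial on the matrices for which the trimmed rule of [1] has a margin. For $q=0.95$ one may take $\alpha=0.46$, which gives an exponent above $0.58$.

In the hard instances, the corrupted positions never change, and the readings are an affine function of $x$. Repeating queries or testing linearity therefore reveals nothing. The bound also applies to a forward projector that differs from the transposed backprojector in only $\beta m$ rows.

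**Remark 4.** Theorem 3 concerns solvers whose forward information comes from the corrupted residuals. A solver with a separate reliable routine for $Ax$ could read $b$ once and apply Theorem 1. As usual in oracle complexity, the dimensions grow with $N$.

## 5 Conclusion

Fixed corruptions allow the same square-root rate as exact data and, for Gaussian rows, the same order of equations as uncorrupted regularized recovery. Time-varying corruptions can remove almost all of that acceleration, whichever deterministic method is used. Two questions remain open here. We have not proved the lower bound for randomized solvers, and we have not determined the exact exponent for time-varying corruptions at a given margin.

## Appendix

### Proof of Lemma 1

At least $qm$ entries of $r$ agree with $u$. This gives the upper bound in (2).

In the trimmed case, (3) follows by expanding $\ell(r')\le\frac12\|r'_T\|^2$. Write $\psi=r_T$. For $0\le t\le1$, the vector $r-t\psi$ is a reading of $u-t\psi$, and $T$ is still an accepted set. Hence
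$$(1-t)\big(\langle\psi,u\rangle-t\|\psi\|^2\big)\le0\quad\Longrightarrow\quad d(u)\le t\|\psi\|.$$
Taking $t=1$ proves the lower bound in (2). If $d(u)>0$, then $u\notin\mathcal D$, so $\langle\psi,u\rangle>0$. Taking $t=\min\{1,\langle\psi,u\rangle/\|\psi\|^2\}$ proves (a).

In the clipped case, let $I$ be a set of size $\beta m$ containing the support of $r-u$. For $|T|=(1-\beta)m$,
$$\sqrt m\|r_T\|\ge\|u\|_1-\|u_{T^c}\|_1-\|u_I\|_1\ge\sqrt m\,d(u).$$
The map $\psi$ is $(8/\eta)$-Lipschitz, which gives (3). Each summand of $\ell$ is $(\delta/\sqrt m)$-Lipschitz, and its value at $t$ is at least $\delta|t|/\sqrt m-\eta\delta^2/(16m)$. Using the first fact on $I$ and the second on $I^c$ gives the last inequality of (b). The preceding inequality is convexity. ∎

### Proof of Lemma 3

Put $\nu=\|e\|$. For any $y$, put $u=A(y-\hat x)-e$ and $\xi=\|y-P_\tau y\|$. Then $Ay-b$ is a reading of $u$. Since $P_\tau y-\hat x\in\mathcal C$ and $\|u-A(P_\tau y-\hat x)\|\le\xi+\nu$, we have
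$$d(u)\ge\eta\|u\|-2(\xi+\nu)\ge\eta\rho(y)-2(\xi+\nu). \tag{4}$$
For $y\in X_\tau$, (2) gives $\rho(y)\ge d(A(y-\hat x))-\nu$, and so
$$\sigma\|y-\hat x\|\le\|A(y-\hat x)\|\le(\rho(y)+\nu)/\eta. \tag{5}$$
The function $\rho$ is $1$-Lipschitz. A returned point therefore satisfies $\rho(P_\tau y_k)\le2\mathcal E(y_k)\le\delta$, which is the first claim.

**Step 1: the momentum search.** We have $\Lambda+8/\eta\le L$. By (3) and the bound $\|y'-P_\tau y'\|\le\|y'-P_\tau y\|$,
$$\Phi(y')\le\Phi(y)+\langle g(y),y'-y\rangle+\tfrac L2\|y'-y\|^2. \tag{6}$$
Write $g_k=g(y_k)$. If bisection was used, apply (6) to the two ends of the final interval. Since $h(a_+)>h(a_-)$, this gives $\langle g_k,z_k-x_k\rangle\ge-\eta\delta^2/32$. So in both branches of the search,
$$\Phi(y_k)\le\Phi(x_k),\qquad \langle g_k,z_k-y_k\rangle\ge-\eta\delta^2/32. \tag{7}$$
No continuity of $g$ is needed here.

**Step 2: the total descent.** We claim that $\Phi(x_0)-\inf\Phi\le4\delta^2/\eta$. In the trimmed case, $\Phi\ge0$ and $\Phi(x_0)\le2\delta^2$. In the clipped case, $\ell$ is $\delta$-Lipschitz, so (5) gives $\Phi(x_0)-\ell(-b^c)\le3\delta^2/\eta$. Also, Lemma 1(b) and (4) give
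$$\Phi(y)-\ell(-b^c)\ge-2\delta(\xi+\nu)-\eta\delta^2/16+\Lambda\xi^2/2\ge-\delta^2.$$
This proves the claim.

By (6) and (7), $\Phi(x_{k+1})\le\Phi(x_k)-\|g_k\|^2/(2L)$. Hence
$$\sum_k\|g_k\|^2\le136\,\delta^2/\eta^4. \tag{8}$$
Since $\gamma\ge1/L$, the updates give $\|z_k-x_k\|\le\gamma\sum_{i<k}\|g_i\|$. By (8), this is at most $\delta$ times a polynomial in $\kappa/\eta$. The bound on the number of bisection steps follows.

**Step 3: progress toward a feasible point.** Suppose that the sweep fails although $\varphi:=\varphi(\tau)\le\eta\delta/16$. Let $\bar x\in X_\tau$ attain $\varphi$. We show that
$$\mathcal E(y)>\delta/2\quad\Longrightarrow\quad\langle g(y),y-\bar x\rangle\ge\eta\delta^2/16. \tag{9}$$
Abbreviate $\psi=\psi(Ay-b)$, $\rho=\rho(y)$ and $\mathcal E=\mathcal E(y)$. The projection inequality gives
$$\langle g(y),y-\bar x\rangle\ge\langle\psi,u\rangle-\|\psi\|(\varphi+\nu)+\Lambda\xi^2. \tag{10}$$
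Note also that $\varphi+5\nu/\eta\le\eta\delta/8$.

In the trimmed case, $\|\psi\|=\rho$, and we claim that
$$\langle\psi,u\rangle\ge\eta\rho^2-4\rho(\xi+\nu)/\eta.$$
If $d(u)>0$, this follows from Lemma 1(a) and (4). If $d(u)=0$, then (4) gives $\eta\rho\le\eta\|u\|\le2(\xi+\nu)$, and the claim follows from $\langle\psi,u\rangle\ge-\rho\|u\|$.

Now use $4\rho\xi/\eta\le\eta\rho^2/2+\Lambda\xi^2/2$. The right side of (10) is at least
$$\tfrac\eta2\mathcal E^2-\mathcal E(\varphi+5\nu/\eta)\ge\tfrac\eta4\mathcal E^2\ge\eta\delta^2/16.$$

In the clipped case, use Lemma 1(b), (4) and $\rho\ge\mathcal E-\sqrt\Lambda\,\xi$. The right side of (10) is at least
$$\eta\delta\mathcal E+\big[\Lambda\xi^2-(2+\eta\sqrt\Lambda)\delta\xi\big]-\eta\delta^2/16-\delta(\varphi+3\nu).$$
The bracket is at least $-(\eta+2/\sqrt\Lambda)^2\delta^2/4\ge-\eta\delta^2/10$. The whole expression is therefore at least $\eta\delta^2(\frac12-\frac1{10}-\frac1{16}-\frac18)$. This proves (9).

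**Step 4: summation.** By (7) and (9), $\langle g_k,z_k-\bar x\rangle\ge\eta\delta^2/32$ for every $k<N$. Therefore
$$\|z_{k+1}-\bar x\|^2\le\|z_k-\bar x\|^2-\gamma\eta\delta^2/16+\gamma^2\|g_k\|^2.$$
By (5), $\|z_0-\bar x\|\le(2\delta+\nu)/(\eta\sigma)+\varphi/\sigma\le3\delta/(\eta\sigma)$. Summing and using (8) gives
$$\frac{N\eta}{32}\le\frac9{2\gamma\eta^2\sigma^2}+\frac{68\gamma}{\eta^4}=\frac{35}{\eta^3\sigma}.$$
This contradicts the choice of $N$. ∎

### Proof of Theorem 1

Put $\hat\tau=f(\hat x)$. We show that the following hold throughout stage $j$:

- $\tau\le\hat\tau$;
- $x\in X_\tau$ and $\rho(x)\le2\delta_j$;
- $M\le2^i(\hat\tau-\tau_i)$ for some $i<j$.

They hold initially, and by Lemma 3 a successful sweep carries them to the next stage. By (5), each completed stage $i$, including $i=0$, has $\varphi(\tau_i)\le2\delta_i/\eta$.

After a failure, the update of $M$ preserves the third property because $\tau\le\hat\tau$. Let $i$ be the corresponding index. Since $\varphi$ is convex and $\varphi(\hat\tau)=0$, Lemma 3 gives
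$$\hat\tau-\tau\ge\frac{\varphi(\tau)}{\varphi(\tau_i)}(\hat\tau-\tau_i)\ge\frac{\eta^2}{32}2^{i-j}(\hat\tau-\tau_i)\ge\frac{\eta^2}{32}2^{-j}M.$$
So the new level does not exceed $\hat\tau$, and the three properties persist.

Each failure increases $2^{j-1}(\tau-\tau_{j-1})$ by $\eta^2M/64$. Hence $M$ at least doubles during any $\lceil128/\eta^2\rceil+1$ consecutive failures within one stage. The value $M$ never decreases, and it stays in $[M_0,2^J\hat\tau]$. The total number of sweeps is therefore $O(\eta^{-2}(J+\log(\hat\tau/M_0)))$, and each has $O(\eta^{-4}\sqrt\kappa)$ iterations. The error bound follows from (5), and the bound on $\delta_J$ from (2). ∎

### Proof of Theorem 2

Let $K$ be the set of unit vectors $\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$ with $v\in\mathcal C\setminus\{0\}$. Since $d$ is $1$-Lipschitz,
$$d(u)=\inf_{u'}\max_{\|y\|=1}\big[d(u')+\langle y,u-u'\rangle\big].$$
Apply Lemma 2 with $i$ indexing pairs $(v,u')\in K\times\mathbb R^m$, and pass to the limit along finite subsets of countable dense sets. For every real $c$, this gives
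$$\mathbb P\Big(\inf_{v\in K}d(\Gamma v)+g_0\ge c\Big)\ge\mathbb P\Big(d(g)+\inf_{v\in K}\langle g',v\rangle>c\Big).$$
Combine this with Gaussian concentration and the standard bound $\mathbb E\sup_K\|\Gamma v\|\le\sqrt m+w$. With probability at least $1-5\exp(-t^2/2)$,
$$\inf_Kd(\Gamma v)\ge\mathbb E\,d(g)-w-3t,\qquad\sup_K\|\Gamma v\|\le\sqrt m+w+t,\qquad\|\Gamma\|\le\sqrt m+\sqrt n+t.$$
Take $t=\varepsilon D\sqrt m/12$, and choose $m_0$ so that $\mathbb E\,d(g)\ge(1-\varepsilon/4)D\sqrt m$ for $m\ge m_0$. Then $\|\Gamma\|^2\le5(m+n)$, and on $K$ we have
$$\varepsilon D\sqrt m/2\le d(\Gamma v)\le\|\Gamma v\|\le3\sqrt m.$$
Both conclusions follow. ∎

### Proof of Lemma 4

We use the fact that $\mathbb E\|F_g-F_*\|_{L^2}\to0$. In the clipped case,
$$d(g)/\sqrt m=\int_0^1F_g-2\int_{1-\beta}^1F_g,$$
which gives (b).

For (a), let $r$ be a reading of $u$ with accepted set $T$. At least $(1-q-\beta)m$ rejected entries are uncorrupted, so $\max_{i\in T}|r_i|\le F_u(q+\beta)$. At least $(q-\beta)m$ accepted entries are uncorrupted. Consequently,
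$$\frac{\langle r_T,u\rangle}m\ge\int_0^{q-\beta}F_u^2-F_u(q+\beta)\int_{1-\beta}^1F_u. \tag{11}$$
If $D=0$, there is a sequence of vectors $u\in\mathcal D$, of growing dimension, with $F_u\to F_*$ in $L^2$. The functions $F_u$ are monotone and $F_*$ is continuous, so the convergence is also pointwise on $(0,1)$. Then (11) contradicts the stated condition.

Finally, $\mathcal D$ is a cone, so only vectors $u\in\mathcal D$ with $\|u\|\le\|g\|$ matter in computing $d(g)$. For these, (11) and the Cauchy–Schwarz inequality give
$$\int_0^{q-\beta}F_u^2\le\Big(\frac\beta{1-q-\beta}\Big)^{1/2}\frac{\|g\|^2}m.$$
The triangle inequality in $L^2(0,q-\beta)$ gives the lower bound on $D$. ∎

### Proof of Lemma 5

Let $\theta=\arcsin\alpha$. Using the principal branch, define
$$\chi(z)=\mu-(1-z)^p/z,\qquad 0<|z|\le1.$$
For $0\le t\le2\pi$,
$$\chi(e^{it})=\mu+\big(2\sin(t/2)\big)^p\,e^{i(\pi-t)\theta/\pi}.$$
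So on the unit circle, $|\arg\chi|\le\theta$ and $\mu\le|\chi|\le5$. The function $\chi$ has a zero $z_0\in(0,1)$. It satisfies $1-z_0\le\mu^{1/p}\le1/2$, and hence $z_0\ge\exp(-2\mu^{1/p})$.

Let $P$ be a real polynomial of degree at most $N$ with $P(0)=1$. The function $z^NP(\chi(z))$ is analytic in the disk, is continuous on its closure, and equals $z_0^N$ at $z_0$. If $\varpi$ is the Poisson measure at $z_0$, then
$$z_0^{2N}\le\int|P(\chi)|^2\,d\varpi.$$
The integral is a positive definite quadratic form on the finite-dimensional space of real polynomials of degree at most $N$. A sufficiently fine Riemann sum therefore dominates one quarter of it on that space. We obtain boundary values $\chi_j$ and weights $\varpi_j\ge0$ of total mass $1$ such that, for all such $P$,
$$\sum_j\varpi_j|P(\chi_j)|^2\ge z_0^{2N}/4.$$

Take one copy of $\mathbb C=\mathbb R^2$ for each $j$. Let $B$ act on it as multiplication by $\chi_j$, and let $H$ act as multiplication by $h_j=|\chi_j|/\cos\theta$. Put $x^\circ=(\sqrt{\varpi_j})_j$ and $E=BH^{-1}-I$. Then
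$$|\chi_j-h_j|^2\le|\chi_j|^2+h_j^2-2|\chi_j|h_j\cos\theta=\alpha^2h_j^2,$$
so $\|E\|\le\alpha$. Finally, $\|P(B)x^\circ\|\ge z_0^N/2$ for all such $P$, which is the required distance bound. ∎

### Proof of Lemma 6

Let the columns of $Y$ be an orthonormal basis of $\operatorname{span}\{y_k\}$. Call row $i$ *heavy* if $\|Y_i\|^2>m^{-1/2}$. There are at most $N\sqrt m$ heavy rows.

Set $\omega_i=1$ on the heavy rows. On the other rows, independently set $\omega_i=2/\beta$ with probability $\beta/2$, and $\omega_i=0$ otherwise. Put $\Omega=\operatorname{diag}(\omega)$. Since $\mathbb E\omega_i=1$ and $\operatorname{Var}\omega_i\le2/\beta$,
$$\mathbb E\|Y^T(\Omega-I)Y\|_F^2\le\frac{2N}{\beta\sqrt m},\qquad\mathbb E\|Y^T(\Omega-I)\Gamma\|_F^2\le\frac{8n\sqrt m}\beta.$$
For a fixed unit vector $v$, the variable $(\|\Omega\Gamma v\|_1-\|\Gamma v\|_1)/m$ has mean zero and variance at most $8/(\beta m)$. It is $(6/\beta)$-Lipschitz in $v$. By Chebyshev's inequality on a finite net, its supremum over the sphere tends to zero in probability.

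All these estimates are uniform in $\Gamma$ and $Y$. So for large $m$ there is an outcome with at most $\beta m$ nonzero weights for which
$$Y^T\Omega Y\succeq I/2,\qquad\|Y^T(I-\Omega)\Gamma\|\le m^{1/3},\qquad\|\Omega\Gamma v\|_1\le\|\Gamma v\|_1+\tfrac12\zeta m\|v\|.$$
Define
$$Z=\Omega\Gamma+\Omega Y(Y^T\Omega Y)^{-1}Y^T(I-\Omega)\Gamma.$$
Then $Y^TZ=Y^T\Gamma$, and $Z$ vanishes on every row where $\omega_i=0$. The second term has norm at most $4m^{1/3}/\beta=o(\sqrt m)$. Both norm bounds follow for large $m$. ∎

### Proof of Theorem 3

The small constants $\beta_0$ and $\zeta$ will be fixed in Step 3. They depend only on $\alpha$ and, in the trimmed case, on $q$.

Apply Lemma 5 with $\mu=1000/(\beta^2\kappa)$, which is at most $1/4$ for large $\kappa$. Append $N+1$ *spare* coordinates. On them, let $H$ be one of its existing eigenvalues times the identity, and let $E$ and $x^\circ$ vanish. Call the enlarged space the *model space*, and let $n$ be its dimension. Let $\Pi$ be the projection that removes the spare coordinates, and put
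$$S=H^{1/2},\qquad \mathcal K_k=\operatorname{span}\{Bx^\circ,\dots,B^kx^\circ\}.$$

Choose $m$ large enough for Lemma 6, and fix $\Gamma\in\mathbb R^{m\times n}$ with
$$\|F_{\Gamma v}-F_*\|_{L^2}\le\zeta\quad\text{for every unit }v. \tag{12}$$
Such a matrix exists for large $m$, because the empirical law of independent Gaussian rows converges to $N(0,I_n)$ in the quadratic Wasserstein distance. In particular, $\|\Gamma\|\le2\sqrt m$.

The final matrix and all answers are to be multiplied by the fixed number $\beta/(7\sqrt{m\|H\|})$. We suppress this factor until Step 3.

**Step 1: answering the queries.** We construct orthogonal maps $O$, from $\mathbb R^n$ to the model space, and $W$, from the model space to $\mathbb R^n$. The answers to residual and adjoint queries will be
$$x\longmapsto\Gamma WS(Ox-x^\circ),\qquad y\longmapsto O^{-1}S(I+E)W^{-1}\Gamma^Ty. \tag{13}$$
During the run, $O$ and $W$ are isometries between subspaces, initially the zero subspaces. Let $\mathcal X$ be the current range of $O$, and let $\mathcal Y$ be the current domain of $W$. They are extended as follows.

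- At a residual query, if $x$ has a nonzero component orthogonal to the domain of $O$, map its direction to an unused spare basis vector. Then extend $W$ isometrically, in any way, to the span of $\mathcal Y$ and $S(Ox-x^\circ)$.
- At an adjoint query, extend $W^{-1}$ to $\Gamma^Ty$ in the same manner, using an unused spare basis vector if necessary. Then extend $O^{-1}$ isometrically to the span of $\mathcal X$ and $S(I+E)W^{-1}\Gamma^Ty$.

The maps $S$ and $E$ act as scalars on the spare coordinates. So unused spare vectors stay orthogonal to both $\mathcal X$ and $\mathcal Y$, and the extensions are well defined. Since $S(I+E)S=B$, induction shows that after $k$ queries
$$\Pi\mathcal X\subseteq\mathcal K_k,\qquad\Pi\mathcal Y\subseteq S(\mathcal K_k+\mathbb Rx^\circ).$$

Extend $O$ to $x_{\rm out}$ using at most one more spare vector. Complete $O$ and $W$ to orthogonal maps, and set $\hat x=O^Tx^\circ$. By Lemma 5,
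$$\|x_{\rm out}-\hat x\|\ge\|\Pi Ox_{\rm out}-x^\circ\|\ge\tfrac12\exp(-2N\mu^{1/p}).$$
Since $1/p=\pi/(2\pi-2\arcsin\alpha)$, this is the claimed error bound.

**Step 2: the true matrix.** Apply Lemma 6 to the vectors $y_k$ submitted in adjoint queries. Put
$$\widetilde\Gamma=\Gamma+ZWE^TW^T,\qquad A=\widetilde\Gamma\,WSO.$$
Since $Z^Ty_k=\Gamma^Ty_k$,
$$A^Ty_k=O^TS(I+E)W^T\Gamma^Ty_k.$$
So every adjoint answer in (13) is exact. Every residual answer equals $\Gamma WSO(x-\hat x)$, which differs from $A(x-\hat x)$ only on the nonzero rows of $Z$. It is therefore a valid reading. If $\alpha=0$, then $E=0$ and the readings are exact.

**Step 3: the true matrix lies in $\mathcal A(\kappa,\eta)$.** Let $v$ be a unit vector, and write $\widetilde\Gamma v=\Gamma v+z$. By Lemma 6 and (12),
$$\|z\|_0\le\beta m,\qquad\|z\|_1\le\alpha\big(\sqrt{2/\pi}+2\zeta\big)m,\qquad\|\widetilde\Gamma v\|\le7\sqrt m/\beta.$$
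The entries outside the support of $z$ give $\|\widetilde\Gamma v\|\ge(\sqrt{c_{1-\beta}}-\zeta)\sqrt m$. This is at least $\sqrt m/2$ for small $\beta_0$ and $\zeta$. After the suppressed scaling, we therefore have $\|A\|\le1$ and $\sigma_{\min}^2(A)\ge\beta^2\mu/980\ge1/\kappa$.

It remains to show that $d(\widetilde\Gamma v)\ge\zeta\sqrt m$, which gives the margin $\eta=\zeta\beta/7$.

In the clipped case,
$$\frac{d(\widetilde\Gamma v)}{\sqrt m}\ge\frac{d(\Gamma v)}{\sqrt m}-\frac{\|z\|_1}m\ge(1-\alpha)\sqrt{2/\pi}-3\zeta-4\sqrt\beta.$$
This is at least $\zeta$ for small $\beta_0$ and $\zeta$.

In the trimmed case, let $\|u-\widetilde\Gamma v\|\le\zeta\sqrt m$, and put $F=F_{u-z}$. Then $\|F-F_*\|_{L^2}\le2\zeta$. Since $F$ is monotone, it follows that
$$F(q+2\beta_0)\le t_{q+3\beta_0}+2\zeta/\sqrt{\beta_0}.$$
Adding $z$ shifts ranks by at most $\beta m$, and it increases the $\ell_1$ norm on any set by at most $\|z\|_1$. So (11) gives, for every reading $r$ of $u$ and every accepted set $T$,
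$$\frac{\langle r_T,u\rangle}m\ge\big(\sqrt{c_{q-2\beta_0}}-2\zeta\big)^2-\Big(t_{q+3\beta_0}+\frac{2\zeta}{\sqrt{\beta_0}}\Big)\Big(2\sqrt{\beta_0}+\alpha\sqrt{2/\pi}+2\zeta\Big).$$
By hypothesis, $c_q>\alpha\sqrt{2/\pi}\,t_q$. Choosing first $\beta_0$ and then $\zeta$ small makes the right side positive. Hence $u\notin\mathcal D$, and $d(\widetilde\Gamma v)\ge\zeta\sqrt m$. ∎

### Proof of Corollary 1

The lower bounds are Theorem 3 with $\alpha=0$ and with $\alpha$ close to $1$. We take the smaller of the two margins. The upper bound in (a) is Theorem 1 with $f=\frac12\|\cdot\|^2$ and $M_0=1/2$.

For the upper bound in (b), suppose $\|x-\hat x\|\le R$, and let $r$ be any reading of $u=A(x-\hat x)$. Put $a=\eta/\sqrt\kappa\le1/4$. Then
$$\langle\operatorname{sign}r,u\rangle/\sqrt m\ge d(u)\ge a\|x-\hat x\|.$$
The point $x'=x-aR\,A^T\operatorname{sign}(r)/\sqrt m$ therefore satisfies
$$\|x'-\hat x\|^2\le\max_{0\le t\le R}\big(t^2-2a^2Rt+a^2R^2\big)=(1-a^2)R^2.$$
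Start from $x=0$ and $R=1$, and multiply $R$ by $\sqrt{1-a^2}$ after each step. Then $O(\kappa/\eta^2)$ steps suffice. ∎
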